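\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\rPSPACE}{\mathsf{rPSPACE}}
\newcommand{\Query}{\mathsf{Query}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\cks}{\mathsf{cksum}}
\newcommand{\Acc}{\mathsf{Accept}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
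\newcommand{\polylog}{\mathrm{polylog}}

\title{When Debate Can Be Avoided:\\ Relativized IP Is Robust PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof system that oversees an AI model must handle computations that consult an oracle, such as a human judge. Debate does so in full generality: it captures $\PSPACE^O$ for every oracle $O$. A single prover does not. Chen, Kalai, and Xi recently showed that one prover suffices for \emph{robust} computations, which withstand a fraction of wrong oracle answers, and asked what other assumptions would do.

We show that robustness characterizes what a single prover can prove. \emph{For every oracle $O$, the class $\IP^O$ consists exactly of the languages decided by deterministic polynomial-space machines that wrongly accept only if a noticeable fraction of their oracle answers are wrong.} Up to constant factors, the number of queries that the verifier needs is the reciprocal of the best such fraction. Robustness remains necessary for public-coin proofs and arguments with efficient provers. We also give a statistically sound, doubly-efficient proof for robust computations with bounded memory and \emph{unlimited} adaptivity, whose cost grows as the square root of the number of oracle calls. Finally, we show that tolerating errors fixed in advance is not enough.
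\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that an AI agent carries out a long audit. At each step it asks an expert a question, updates its notes, and decides from the notes what to ask next. Eventually it announces that the accounts are in order. We would like to confirm this while asking the expert only a few of those questions ourselves. The expert is a black box, so we need a proof system that \emph{relativizes}: one that works for computations with access to an oracle.

With two competing provers, the situation is well understood. Irving, Christiano, and Amodei \cite{ICA18} showed that debate captures $\PSPACE$, and their argument holds relative to every oracle. Brown-Cohen, Irving, and Piliouras \cite{BIP24} gave versions with efficient provers. These protocols are sound only when one of the provers tells the truth.

With one prover, no such description has been available. The theorem $\IP=\PSPACE$ \cite{LFKN92,Sha92} fails relative to some oracles \cite{FS88}, and indeed relative to almost all of them \cite{CCG94}. Chen, Kalai, and Xi \cite{CKX26} identified two settings in which a single efficient prover nonetheless suffices. In the first the computation is \emph{robust}, meaning that a small fraction of wrong answers cannot change its output. In the second the oracle is a low-degree polynomial. They asked whether there are further settings, and which tasks can be made robust. Both are parts of a more basic question:

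\begin{center}
\emph{Exactly which oracle-aided tasks can be verified with a single untrusted prover?}
\end{center}

\subsection{Our Results}

Our answer is that a task can be verified if and only if it can be computed robustly. We call a machine \emph{$\eps$-robust} if it is correct when given the true answers, and it accepts a false statement only when more than an $\eps$ fraction of its answers are wrong. The wrong answers may be chosen with full knowledge of the machine's state. Let $\rPSPACE^O$ be the class of languages decided relative to $O$ by deterministic polynomial-space machines that are $1/\poly(n)$-robust.

\paragraph{A version of $\IP=\PSPACE$ that relativizes.} Our main result (Theorem~\ref{thm:main}) is that
\[
  \IP^O=\rPSPACE^O\qquad\text{for every oracle }O.
\]
The equivalence is tight in the number of oracle queries. An $\eps$-robust machine, which may make exponentially many adaptive queries, yields a verifier that makes $\lceil 2/\eps\rceil$. A verifier that makes $q$ queries yields a $1/(8q)$-robust machine. To our knowledge, this is the first characterization of $\IP^O$ by deterministic machines that holds for all oracles.

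Thus any assumption on the task or the oracle that leads to a single-prover proof, low degree included, also leads to a robust algorithm. As a by-product, every relativized proof can be made public-coin and perfectly complete at the cost of a constant factor in queries (Corollary~\ref{cor:normal}).

\paragraph{Efficient provers.} The prover in the main theorem is inefficient in general. When the machine has logarithmic memory, it runs in polynomial time (Corollary~\ref{cor:log}). For larger memory we give a second statistically sound protocol (Theorem~\ref{thm:de}). For a machine with $S$ bits of memory that makes $\ell$ queries, with steps of small depth and $\eps\ge 1/\sqrt{\ell}$, it uses $O(\sqrt\ell)$ queries and $\tO(S\sqrt{\ell})$ communication. Every query of the machine may depend on all earlier answers. The statistically sound protocol of \cite{CKX26} pays for each level of adaptivity, and saves no queries on such a machine.

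We do not obtain polylogarithmic communication with an efficient prover in general. A polynomial improvement of our tradeoff would give statistically sound batch proofs for $\mathsf{NP}$ (Proposition~\ref{prop:batch}). In the converse direction, every public-coin proof or argument with an efficient prover yields a robust polynomial-time algorithm (Theorem~\ref{thm:deconverse}).

\paragraph{Systematic errors.} One might hope that it is enough to tolerate a judge who is mistaken on a small set of questions fixed in advance. Theorem~\ref{thm:sys} gives a task that tolerates such mistakes at a constant rate, but for which a prover with a bounded number of queries saves the verifier only a constant factor.

\begin{table}[t]
\centering\small
\caption{Statistically sound proofs for $\eps$-robust computations with $\ell$ oracle calls. Here $S$ is the memory, and $q$ is any number between $1/\eps$ and $\ell$. In the first row $D$ is the depth of the whole circuit, $d$ is its number of adaptivity levels, and the query length is suppressed. In the other rows $D$ is the depth of one step.}
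\smallskip
\begin{tabular}{llcccc}
\toprule
Protocol & Memory & Adaptivity & Queries & Communication & Efficient prover?\\
\midrule
\cite{CKX26} & any & $d$ & $\tO(d/\eps)$ & $\tO(d(\eps\ell D+1/\eps))$ & yes\\
Theorem~\ref{thm:main} & $\poly(n)$ & $\ell\le 2^{\poly(n)}$ & $\lceil 2/\eps\rceil$ & $\poly(n)$ & no\\
Corollary~\ref{cor:log} & $O(\log n)$ & $\ell$ & $\lceil 2/\eps\rceil$ & $\tO(D+1/\eps)$ & yes\\
Theorem~\ref{thm:de} & $S$ & $\ell$ & $O(q)$ & $\tO(\ell SD/q+qS)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline of the paper.} Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:main} proves the characterization, Section~\ref{sec:de} treats efficient provers, and Section~\ref{sec:sys} treats systematic errors. Section~\ref{sec:conc} lists open problems.

\subsection{Related Work}

\paragraph{Oversight without debate.} Besides its statistically sound protocols, \cite{CKX26} gives succinct cryptographic arguments for robust computations and for low-degree oracles. Guan, Kalai, Rothblum, and Xi \cite{GKRX26} verify robust computations without cryptography by rewinding the prover, and Goldwasser and Kalai \cite{GK26} construct incrementally verifiable arguments. These works use robustness as a sufficient condition. Barbara, Chiesa, and Guan \cite{BCG25} rule out succinct arguments for general oracle computations.

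\paragraph{Relativized interactive proofs.} The theorem $\IP=\PSPACE$ survives if the verifier may query a low-degree extension of the oracle \cite{AW09}. We leave the oracle unchanged and restrict the machine. Bouland et al.\ \cite{BHNST26} give an oracle with $\mathsf{BQP}\not\subseteq\IP$. By our theorem, this is also a lower bound for robust polynomial space. If communication and computation are free, the verifier's query complexity is essentially Aaronson's randomized certificate complexity \cite{Aar08}. The standard transformations to public coins \cite{GS86} and perfect completeness \cite{FGMSZ89} relativize, but they use repetition, which increases the number of queries.

\paragraph{Proofs of proximity.} Goldreich, Gur, and Rothblum \cite{GGR15} give interactive proofs of proximity \cite{RVW13} for read-once branching programs by recursing into a random piece of the computation path. The protocol in Section~\ref{sec:forward} combines that idea with $\IP=\PSPACE$. Checksums that pin down a prover who deviates in few places come from Reingold, Rothblum, and Rothblum \cite{RRR16,RRR18}. Chaining such checksums with proofs of proximity is the method of \cite{CKX26}. Our change in Section~\ref{sec:adaptive} is to run the chain over time scales.

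\section{Technical Overview}\label{sec:tech}

\subsection{From robust machines to proofs}

\paragraph{First attempt.} The prover claims that the machine gets from its initial state to its accepting state in $\ell$ steps. It names the middle state, and the verifier recurses into a random half. When one step is left, the verifier checks it with one oracle query. If the prover describes a run with $\eps\ell$ wrong answers, it is caught with probability $\eps$. But it need not describe a run at all. It can jump, in a single step, to a state that no oracle answer would produce.

\paragraph{The fix.} The statement ``\emph{some} sequence of $t$ answers leads from state $u$ to state $v$'' does not mention the oracle. It belongs to unrelativized $\PSPACE$, so the prover can prove it for both halves at every level of the recursion. This rules out jumps. Only wrong answers remain, and robustness says that there must be many.

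\subsection{From proofs to robust machines}

The usual simulation of $\IP^O$ in polynomial space is not robust. It maximizes over the prover's messages, so corrupting the queries below one message, a tiny fraction of all queries, can change the result.

We let the machine use this fragile simulation only to \emph{choose} the prover's messages. Corrupting the choices is harmless, since soundness holds for every strategy. The machine then counts the verifier's accepting coin sequences, and repeats the queries behind each one so often that the repetitions dominate the run. A strategy is too large to store, and recomputing a message would let the adversary change it according to the verifier's coins. A depth-first traversal avoids this by keeping each message until it is no longer needed.

\subsection{An efficient prover for adaptive computation}

An efficient prover cannot use $\IP=\PSPACE$, so we make it commit to the whole run. A short checksum is a binding commitment among the strings close to a fixed reference string. The true run is a poor reference, because one wrong answer can change all later states.

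We build the reference from coarse to fine. Suppose that the prover is bound to a table of $2^{j-1}$ evenly spaced states. Running the machine with the true oracle from each of them defines a table of $2^j$ states. This is a fixed string even if the coarse table is false, so it can serve as the next reference. Reading one of its entries costs $\ell/2^j$ oracle queries. With a checksum about as long as $b$ states, a proof of proximity reads about $2^j/b$ entries. Every scale therefore costs about $\ell/b$ queries, and there are at most $\log \ell$ scales.

\section{Preliminaries}\label{sec:prelims}

An oracle is a function $O:\{0,1\}^*\to\{0,1\}$. The input $x$ has length $n$, all parameters are polynomial-time computable functions of $n$, and $\tO$ hides $\polylog(n)$ factors. We assume that $q\ge1$ and $1/\eps\ge 1$ are polynomially bounded.

\subsection{Oracle Programs and Robustness}

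\begin{definition}[Oracle program]
An \emph{oracle program} with memory $S$ and length $\ell=2^h\ge2$ consists of two oracle-free functions $\Query(x,u)\in\{0,1\}^*$ and $\Next(x,u,a)\in\{0,1\}^S$, where $u\in\{0,1\}^S$ is a state and $a$ is a bit. Any answers $a_0,\dots,a_{\ell-1}$ define a \emph{run}
\[
u_0=0^S,\qquad u_{t+1}=\Next(x,u_t,a_t),
\]
which \emph{accepts} if $u_\ell=1^S$. The answer $a_t$ is \emph{wrong} if $a_t\ne O(\Query(x,u_t))$. The \emph{true run} is the one with no wrong answers. We write $\Step(u)=\Next(x,u,O(\Query(x,u)))$.

The program has \emph{polynomial space} if $S$, $h$, and the query length are $\poly(n)$ and both functions are computable in polynomial space. It is \emph{efficient with depth $D$} if $S,\ell\le\poly(n)$, $\Query$ is computable in polynomial time, and $\Next$ has logspace-uniform circuits of polynomial size and depth $D$.
\end{definition}

A clocked polynomial-space oracle machine, padded to make exactly $\ell$ queries, is a polynomial-space program. Its states are its configurations at query times. A run may answer the same query differently at different times.

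\begin{definition}[Robustness]\label{def:robust}
A program \emph{$\eps$-robustly decides} $\lang$ relative to $O$ if:
\begin{itemize}
\item for $x\in\lang$, the true run accepts; and
\item for $x\notin\lang$, every accepting run has more than $\eps\ell$ wrong answers.
\end{itemize}
We write $\rPSPACE^O[\eps]$ for the class of languages so decided in polynomial space, and $\rPSPACE^O$ for the union over all $\eps=1/\poly(n)$.
\end{definition}

The definition in \cite{CKX26} also requires acceptance to survive errors. Ours is weaker, so our protocols apply under theirs. A characterization has to be one-sided, because $\IP^O$ is not always closed under complement \cite{FS88}.

\subsection{Interactive Proofs}

We write $\IP^O[q]$ for the class of languages that have an interactive proof with completeness $2/3$ and soundness error $1/3$, whose polynomial-time verifier makes at most $q$ queries to $O$. The verifier may use private coins and may query adaptively during the interaction. A proof is \emph{doubly efficient} if its honest prover runs in polynomial time with access to $O$; we state the verifier's cost separately. An \emph{argument} need only be sound against polynomial-size provers.

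We use the following oracle-free protocols. All are public-coin and perfectly complete.

\begin{theorem}[\cite{LFKN92,Sha92}]\label{thm:shamir}
Every language in $\PSPACE$ has an interactive proof with soundness error $1/10$.
\end{theorem}

\begin{theorem}[\cite{GKR15}]\label{thm:gkr}
A language with logspace-uniform circuits of polynomial size and depth $\Delta$ has an interactive proof with soundness error $1/10$, communication $\tO(\Delta)$, verifier time $\tO(n+\Delta)$, and a polynomial-time prover.
\end{theorem}

\subsection{Interactive Proofs of Proximity and Checksums}

In an interactive proof of proximity (IPP) for a pair language $\mathcal{K}$, the verifier reads an explicit input $w$ and has query access to an implicit input $X\in\{0,1\}^N$. Soundness with \emph{radius} $\rho$ is required when no $X'$ within Hamming distance $\rho$ of $X$ has $(w,X')\in\mathcal{K}$.

\begin{theorem}[\cite{RR20}, as stated in \cite{CKX26}]\label{thm:ipp}
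Let $\mathcal{K}$ have logspace-uniform circuits of depth $\Delta\ge\log N$ and size $G\ge N$. For $1\le\rho\le N$ and $\sigma\ge1$, it has an IPP with radius $\rho$ and soundness error $2^{-\sigma}$, whose verifier makes $O(\sigma N/\rho)$ queries, all after the interaction. Up to $\polylog(G)$ factors, it has $\Delta$ rounds, communication $\sigma\rho\Delta$, and verifier time $\sigma(\rho\Delta+N/\rho+|w|)$. The prover runs in time $\poly(G,\sigma)$.
\end{theorem}

\begin{lemma}[Checksums]\label{lem:cks}
For $1\le\rho\le N$ there is a map $\cks:\{0,1\}^N\to\{0,1\}^{O(\rho\log N)}$ that is injective on every Hamming ball of radius $\rho$. It has logspace-uniform circuits of size $\poly(N)$ and depth $O(\log N)$.
\end{lemma}

\begin{proof}
Take distinct nonzero $\alpha_1,\dots,\alpha_N$ in a field of characteristic two and size $O(N)$. Let $\cks(X)=(\sum_i X_i\alpha_i^j)_{j=1}^{2\rho}$, the usual BCH syndrome. This map is $\mathbb{F}_2$-linear with logspace-computable coefficients. By the Vandermonde determinant, its kernel has no nonzero vector of weight at most $2\rho$.
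\end{proof}

\section{Relativized IP Is Robust PSPACE}\label{sec:main}

\begin{theorem}\label{thm:main}
For every oracle $O$,
\[
\rPSPACE^O[\eps]\subseteq\IP^O\big[\lceil2/\eps\rceil\big]
\qquad\text{and}\qquad
\IP^O[q]\subseteq\rPSPACE^O\big[1/(8q)\big].
\]
In particular, $\IP^O=\rPSPACE^O$.
\end{theorem}

We prove the two inclusions in Sections~\ref{sec:forward} and~\ref{sec:backward}. Neither transformation depends on $O$, and both are analyzed one pair $(x,O)$ at a time. They therefore apply equally to promise problems about the input and the oracle.

\subsection{A Proof System for Robust Programs}\label{sec:forward}

Fix a polynomial-space program that $\eps$-robustly decides $\lang$, and an input $x$. A \emph{segment} is a triple $(u,v,t)$ of two states and a length $1\le t\le\ell$. It is \emph{feasible} if some sequence of $t$ answers leads from $u$ to $v$. Feasibility does not depend on $O$. It can be decided by guessing the answers one at a time, so by Savitch's theorem \cite{Sav70} the language
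\[
\mathsf{Feas}=\{(x,\Lambda):\Lambda\text{ is a list of segments, all feasible on input }x\}
\]
is in $\PSPACE$.

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.96\linewidth}
\underline{\textbf{Interactive proof for a robust program}}
\begin{enumerate}
\item Start with the list $\Lambda$ containing $(0^S,1^S,\ell)$. Perform $\lceil2/\eps\rceil$ \emph{descents}, one after another. A descent begins at this segment and repeats the following $h$ times.
\begin{enumerate}
\item For the current segment $(u,v,t)$, the prover sends a state $w$. Both $(u,w,t/2)$ and $(w,v,t/2)$ are added to $\Lambda$.
\item The verifier sends a random bit, which selects one of them as the current segment.
\end{enumerate}
\item The prover proves that $(x,\Lambda)\in\mathsf{Feas}$, using Theorem~\ref{thm:shamir}.
\item For the last segment $(u,v,1)$ of each descent, the verifier checks that $v=\Step(u)$. It accepts if these checks and Step 2 pass.
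\end{enumerate}
\end{minipage}}
\caption{The proof system for Theorem~\ref{thm:main}}\label{fig:main}
\end{figure}

\begin{proof}[Proof of the first inclusion]
The protocol is in Figure~\ref{fig:main}.

\paragraph{Completeness.} The honest prover sends states of the true run. Every listed segment is then feasible, and every check passes.

\paragraph{Soundness.} Let $x\notin\lang$ and fix any prover. Say that a descent \emph{catches} the prover if one of its segments is infeasible, or its last segment fails the check in Step 3.

\begin{claim}\label{clm:descent}
Conditioned on any earlier messages, a descent catches the prover with probability at least $\eps$.
\end{claim}

Given the claim, the probability that no descent catches the prover is at most $(1-\eps)^{2/\eps}\le e^{-2}$. If one does, then either Step 3 rejects or the statement in Step 2 is false. Hence the verifier accepts with probability at most $e^{-2}+1/10<1/3$.

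\begin{proof}[Proof of Claim~\ref{clm:descent}]
The \emph{rate} of a feasible segment $(u,v,t)$ is the least fraction of wrong answers in a sequence of $t$ answers leading from $u$ to $v$. After $i$ iterations, let $Z_i=1$ if the initial segment or any segment added in this descent is infeasible. Otherwise let $Z_i$ be the rate of the current segment. Robustness gives $Z_0\ge\eps$.

We check that $\mathbb{E}[Z_{i+1}]\ge \mathbb{E}[Z_i]$. Condition on everything up to and including the prover's next state $w$. If an infeasible segment has appeared, counting the two new halves, then $Z_{i+1}=1\ge Z_i$. Otherwise, concatenate optimal answer sequences for the two halves. This shows that $Z_i$ is at most the average of their rates, which is the conditional expectation of $Z_{i+1}$.

A feasible segment of length one has rate $0$ if $v=\Step(u)$ and rate $1$ otherwise. So $Z_h$ is the indicator that the descent catches the prover, and $\mathbb{E}[Z_h]\ge\eps$.
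\end{proof}

\paragraph{Efficiency.} The list has $O(h/\eps)$ segments, so the verifier runs in polynomial time apart from evaluating $\Step$. That evaluation may need polynomial space, so we delegate it. For each last segment $(u,v,1)$, the prover sends $\Query(x,u)$, $\Next(x,u,0)$, and $\Next(x,u,1)$ before Step 2, and their correctness is added to the statement proved there. The statement is still oracle-free and in $\PSPACE$. If any of these values is wrong it is false, so the soundness bound is unchanged. Step 3 then takes one oracle query per descent.
\end{proof}

The honest prover needs the oracle only to learn the true run. For small memory, the rest of its work is efficient too.

\begin{corollary}\label{cor:log}
Suppose that an efficient program with depth $D$ and memory $O(\log n)$ decides $\lang$ $\eps$-robustly. Then $\lang$ has a doubly-efficient interactive proof with $\lceil 2/\eps\rceil$ queries and communication $\tO(D+1/\eps)$. The verifier evaluates $\Step$ once per query and otherwise runs in time $\tO(n+D+1/\eps)$.
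\end{corollary}

\begin{proof}
Form the $2^S\times2^S$ Boolean matrix of feasible segments of length one, and square it $h$ times. This decides feasibility for all lengths that are powers of two, using logspace-uniform circuits of polynomial size and depth $D+\polylog(n)$. Run Figure~\ref{fig:main} with Theorem~\ref{thm:gkr} in Step 2, and let the verifier evaluate $\Step$ itself.
\end{proof}

\subsection{A Robust Program for Any Proof System}\label{sec:backward}

Let $\mathcal{V}$ be a verifier for $\lang$ that makes at most $q$ queries and uses private coins $\omega\in\{0,1\}^r$. We clock it, so that it respects its time and query bounds whatever answers it gets. By adding dummy bits, we may assume that a transcript has the form $\tau=(a_1,b_1,\dots,a_c,b_c)$, where the verifier sends the bits $a_i$ and the prover sends the bits $b_i$.

Write $\mathcal{V}^O(\omega,\tau)=1$ if, given coins $\omega$ and the prover bits of $\tau$, the verifier sends the verifier bits of $\tau$ and accepts. A deterministic prover $\mathcal{P}$ assigns a bit $b_i$ to each prefix $a_1\cdots a_i$. It thus assigns a transcript $\tau_{\mathcal{P}}(a)$ to each $a\in\{0,1\}^c$. Each $\omega$ is consistent with exactly one $a$, so
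\begin{equation}\label{eq:count}
\Pr[\mathcal{V}^O\text{ accepts with }\mathcal{P}]
=2^{-r}\cdot\big|\{(a,\omega):\mathcal{V}^O(\omega,\tau_{\mathcal{P}}(a))=1\}\big|.
\end{equation}

Let $\Best$ be the standard recursive procedure that finds an optimal next prover bit for a partial transcript. It counts the $\omega$ with $\mathcal{V}^O(\omega,\tau)=1$ at full transcripts, adds over verifier bits, and maximizes over prover bits. Whatever oracle answers it gets, it uses polynomial space, halts in time $2^{\poly(n)}$, and returns some bit.

\begin{figure}[htbp]
\fbox{\begin{minipage}{0.96\linewidth}
\underline{\textbf{Robust program for a verifier $\mathcal{V}$}}

\smallskip
\textbf{Parameters:} Let $K=\lceil\frac23\cdot 2^r\rceil$. Let $R=2^{\poly(n)}$ bound the total number of queries made in Steps 1 and 2 under any answers. Let $\ell$ be the least power of two with $\ell\ge 2KqR$.
\begin{enumerate}
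\item Traverse the prefixes of $a\in\{0,1\}^c$ in depth-first order. On entering $a_1\cdots a_i$, call $\Best$ on the current partial transcript to get $b_i$. Keep $b_i$ until leaving this subtree.
\item At a leaf, with transcript $\tau$, evaluate $\mathcal{V}(\omega,\tau)$ for each $\omega$ in turn. If the result is $1$, call $(a,\omega)$ a \emph{hit} and perform Step 3.
\item Ask each query of this evaluation $R$ more times. If any answer differs from the one used in the evaluation, stop and reject.
\item Stop and accept once $K$ hits have passed Step 3. Reject if the traversal ends first. In all cases, pad the run with dummy queries to length $\ell$.
\end{enumerate}
\end{minipage}}
\caption{The robust program for Theorem~\ref{thm:main}}\label{fig:prog}
\end{figure}

\begin{proof}[Proof of the second inclusion]
The program is in Figure~\ref{fig:prog}.

\paragraph{Completeness.} If $x\in\lang$ and all answers are true, then $\Best$ implements an optimal prover. By \eqref{eq:count} there are at least $K$ hits, and all of them pass Step 3.

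\paragraph{Robustness.} Let $x\notin\lang$ and consider any accepting run. The traversal enters each prefix at most once, so the run assigns it at most one bit. These bits may have been computed from wrong answers, but they extend to some deterministic prover $\mathcal{P}^*$. By soundness and \eqref{eq:count}, at most $2^r/3\le K/2$ pairs $(a,\omega)$ satisfy $\mathcal{V}^O(\omega,\tau_{\mathcal{P}^*}(a))=1$ with the true oracle.

The $K$ hits are distinct pairs. So at least $K/2$ of them come from an evaluation that returned the wrong value, and hence used a wrong answer. Since the run accepts, that wrong answer was given $R$ more times in Step 3. Because $\ell<4KqR$, the number of wrong answers is at least
\[
KR/2>\ell/(8q).
\]

\paragraph{Efficiency.} Before padding, a run makes at most $R+KqR\le\ell$ queries. The program stores one partial transcript, one evaluation of $\mathcal{V}$, the workspace of $\Best$, and counters of polynomial length.
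\end{proof}

Applying the second inclusion and then the first gives a normal form.

\begin{corollary}\label{cor:normal}
Every language in $\IP^O[q]$ has a public-coin interactive proof with perfect completeness whose verifier makes $16q$ nonadaptive queries, all after the interaction.
\end{corollary}

\section{Doubly-Efficient Interactive Proofs and Robustness}\label{sec:de}

We now require an efficient honest prover. Section~\ref{sec:adaptive} gives the protocol, Section~\ref{sec:batch} examines its tradeoff, and Section~\ref{sec:deconv} gives a converse.

\subsection{A Proof System for Fully Adaptive Programs}\label{sec:adaptive}

\begin{theorem}\label{thm:de}
Suppose that an efficient program with memory $S$, length $\ell$, and depth $D$ decides $\lang$ $\eps$-robustly. For every $q$ with $1/\eps\le q\le\ell$, there is a public-coin interactive proof for $\lang$ with:
\begin{itemize}
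\item perfect completeness and statistical soundness error $1/3$;
\item $O(q)$ oracle queries;
\item communication $\tO(\ell SD/q+qS)$, in $\tO(D)$ rounds;
\item verifier time $\tO(n+\ell SD/q+qS)$, plus $O(q)$ evaluations of $\Step$; and
\item a polynomial-time prover that makes $\ell$ oracle queries.
\end{itemize}
\end{theorem}

A \emph{table at scale $j$} is a list of $2^j$ states, indexed from $0$ and viewed as a string of $2^jS$ bits. From a table $Y$ at scale $j-1$ we define a table at scale $j$ by
\[
\Refine(Y)[2i]=Y[i],\qquad \Refine(Y)[2i+1]=\Step^{\ell/2^j}(Y[i]),
\]
where the exponent denotes iteration. The true run $u_0,\dots,u_\ell$ gives tables $X_j[i]=u_{i\ell/2^j}$, which satisfy $X_j=\Refine(X_{j-1})$.

For a table $X$ at scale $h$ we set $X[\ell]=1^S$ by convention. We call $X$ \emph{legal} if $X[0]=0^S$ and $X[t+1]\in\{\Next(x,X[t],0),\Next(x,X[t],1)\}$ for all $t<\ell$. Legality does not depend on the oracle.

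\begin{figure}[htbp]
\fbox{\begin{minipage}{0.96\linewidth}
\underline{\textbf{Doubly-efficient proof for a fully adaptive program}}

\smallskip
\textbf{Parameters:} Let $L$ be the largest integer in $\{1,\dots,h\}$ with $L^22^L\le2q$. Set $j_0=h-L$, $b=2^{j_0}$, $\rho=bS$, and $\sigma=\lceil\log(10L)\rceil$. All checksums and IPPs have radius $\rho$, and the IPPs have soundness error $2^{-\sigma}$.
\begin{enumerate}
\item The prover sends the table $X_{j_0}$, and the checksums $H_j=\cks(X_j)$ for $j_0<j\le h$.
\item The verifier sends $\lceil2/\eps\rceil$ independent uniform times $t<\ell$. For each, the prover sends $X_h[t]$ and $X_h[t+1]$, and the verifier checks that $\Step$ maps the first to the second. Let $\Gamma_h$ be the list of these claimed entries.
\item For $j=h,h-1,\dots,j_0+1$:
\begin{enumerate}
\item Let $\mathcal{K}_j$ be the set of tables at scale $j$ that have checksum $H_j$, agree with $\Gamma_j$, and, if $j=h$, are legal. The parties run the IPP for $X_j\in\mathcal{K}_j$, with explicit input $(x,H_j,\Gamma_j)$.
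\item For each entry $i$ in which the IPP verifier queries a bit, the prover sends $X_{j-1}[\lfloor i/2\rfloor]$. Let $\Gamma_{j-1}$ be the list of these claimed entries.
\item The verifier computes the queried entries from $\Gamma_{j-1}$ by the rule for $\Refine$, using its own oracle. It checks that the IPP verifier accepts them.
\end{enumerate}
\item The verifier accepts if all checks passed and the table from Step 1 agrees with $\Gamma_{j_0}$.
\end{enumerate}
\end{minipage}}
\caption{The proof system for Theorem~\ref{thm:de}}\label{fig:de}
\end{figure}

\begin{proof}
The protocol is in Figure~\ref{fig:de}.

\paragraph{Completeness.} If $x\in\lang$, the true tables satisfy $X_j\in\mathcal{K}_j$. Since $X_j=\Refine(X_{j-1})$, each IPP verifier receives the bits of $X_j$ and accepts. The checks in Steps 2 and 4 also pass.

\paragraph{Soundness.} Let $x\notin\lang$ and fix a prover, which we may take to be deterministic. Let $X^*_{j_0}$ be the table that it sends in Step 1. For $j>j_0$, let $X_j^*$ be the table within distance $\rho$ of $\Refine(X^*_{j-1})$ whose checksum is $H_j$. By Lemma~\ref{lem:cks} there is at most one. If there is none, or if $X^*_{j-1}=\bot$, set $X^*_j=\bot$. All these tables are determined at the end of Step 1.

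For $j>j_0$, let $G_j$ be the event that $X_j^*\ne\bot$ and $X^*_j\in\mathcal{K}_j$. Let $G_{j_0}$ be the event that $X^*_{j_0}$ agrees with $\Gamma_{j_0}$. Let $\Acc$ be the event that the verifier accepts.

\begin{claim}\label{clm:scale}
For $j_0<j\le h$, we have $\Pr[\Acc\wedge G_{j-1}\wedge\neg G_j]\le2^{-\sigma}$.
\end{claim}

\begin{claim}\label{clm:top}
We have $\Pr[\Acc\wedge G_h]\le e^{-2}$.
\end{claim}

Acceptance implies $G_{j_0}$. So in an accepting execution either $G_h$ holds, or $G_{j-1}\wedge\neg G_j$ holds for some $j$. The claims give $\Pr[\Acc]\le e^{-2}+L2^{-\sigma}<1/3$.

\begin{proof}[Proof of Claim~\ref{clm:scale}]
Condition on the messages sent before the IPP at scale $j$. They determine $\mathcal{K}_j$ and whether $G_j$ holds. We may assume that $G_j$ fails and that $X^*_{j-1}\ne\bot$, since otherwise the event cannot occur.

Let $Z=\Refine(X^*_{j-1})$, a fixed string. Any member of $\mathcal{K}_j$ within distance $\rho$ of $Z$ has checksum $H_j$, and so equals $X_j^*$. Since $G_j$ fails, there is no such member. Thus the IPP verifier, given the bits of $Z$, accepts with probability at most $2^{-\sigma}$. It makes its queries only after the interaction. If $G_{j-1}$ holds, then $\Gamma_{j-1}$ agrees with $X^*_{j-1}$, so the bits computed in Step 3(c) are exactly those of $Z$.
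\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:top}]
We may assume that $X_h^*$ is a legal table. Call $t$ \emph{bad} if $X_h^*[t+1]\ne\Step(X_h^*[t])$. The table is the state sequence of an accepting run whose answers are wrong only at bad times. By robustness, more than $\eps\ell$ times are bad, and this set is fixed before Step 2. If $G_h$ holds, the entries claimed in Step 2 are those of $X^*_h$. Acceptance then requires all the sampled times to miss the bad set, which has probability at most $e^{-2}$.
\end{proof}

\paragraph{Efficiency.} At scale $j$ the IPP queries $O(\sigma2^jS/\rho)=O(\sigma2^j/b)$ bits. Each costs at most $\ell/2^j$ evaluations of $\Step$, for a total of $O(\sigma2^L)$ per scale. Including Step 2, the verifier makes
\[
O(L\sigma2^L+1/\eps)=O(q)
\]
evaluations, each with one oracle query. The lists $\Gamma_j$ likewise have $O(q)$ entries in total.

The maximality of $L$ gives $b=\tO(\ell/q)$, so Step 1 sends $\tO(\ell S/q)$ bits. Membership in $\mathcal{K}_j$ has logspace-uniform circuits of polynomial size and depth $D+\polylog(n)$, because the $\ell$ transitions can be checked in parallel. Each of the $L\le\log\ell$ IPPs therefore has $\tO(D)$ rounds, communication $\tO(\rho D)$, and verifier time $\tO(\rho D+n+qS)$. Summing gives the stated bounds. The prover computes the true run once and makes no other queries.
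\end{proof}

\subsection{A Better Tradeoff Would Give Batch Proofs for NP}\label{sec:batch}

For $q\le\sqrt\ell$, the product of queries and communication in Theorem~\ref{thm:de} is $\tO(\ell SD)$. Improving the exponent of $\ell$ would solve a problem that does not involve oracles.

\begin{proposition}\label{prop:batch}
Let $\alpha,\beta\ge0$ be constants with $\alpha+\beta<1$. Suppose that every efficient program has a doubly-efficient proof with $\ell^\alpha$ queries and communication $\ell^\beta$, up to a fixed polynomial in $S$, $D$, and $\log n$. Suppose that for every oracle it is complete when the true run accepts, and sound when every accepting run has more than $\ell/2$ wrong answers.

Then there is a statistically sound proof, with a common random string, that $k$ given 3-CNF formulas on $m$ variables are all satisfiable. Its prover is efficient given the assignments, and its communication is $k^{\beta/(1-\alpha)}\poly(m,\log k)$.
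\end{proposition}

The exponent of $k$ is less than one. Such proofs are known for unique witnesses \cite{RRR18,RR20}. To our knowledge they are open for $\mathsf{NP}$; see \cite{BKPRV24} for consequences of their existence.

\begin{proof}
Assume that $k,m,B$ are powers of two. Consider the program that reads $km$ blocks of $B$ oracle bits and takes the parity of each block. It treats each group of $m$ parities as an assignment to the next formula, and accepts if all formulas are satisfied. It has $\ell=kmB$, $S=m+O(\log\ell)$, and polylogarithmic depth. Let $q$ be the query bound of its verifier. We can choose $B=k^{\alpha/(1-\alpha)}\poly(m,\log k)$ so that $B\ge10q$, and the communication is then as claimed.

Let $z\in\{0,1\}^\ell$ be the common random string. The prover obtains $y$ from $z$ by flipping one uniformly random bit in each block whose parity disagrees with its assignments. The parties run the assumed protocol, the prover with oracle $y$ and the verifier with oracle $z$.

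If some formula is unsatisfiable, the program has no accepting run, so soundness holds for every $z$. For completeness, let $e=y\oplus z$. Within a block, each value of $y$ with the right parity occurs together with $e=0$ with probability $2^{-B}$, and together with each unit vector $e$ with probability $2^{-B}/B$. So $e$ is independent of $y$, and each of its bits is $1$ with probability $1/(2B)$. Consider the execution in which both parties use $y$. It is independent of $e$, so its verifier queries a flipped position with probability at most $q/(2B)\le1/20$. Outside this event it coincides with the real execution. Completeness is thus at least $2/3-1/20$, and a constant number of repetitions restores the usual errors.
\end{proof}

\subsection{Robustness Is Necessary for Efficient Provers}\label{sec:deconv}

The program of Section~\ref{sec:backward} takes exponential time. For public-coin protocols with efficient provers, a randomized algorithm avoids this.

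Consider a randomized polynomial-time algorithm that always makes $\ell$ queries. An \emph{adversary} supplies each answer after seeing all coins tossed so far. We call the algorithm \emph{$\eps$-robust} for $\lang$ if it accepts each $x\in\lang$ with probability at least $2/3$ given true answers, and for each $x\notin\lang$ and each adversary,
\[
\Pr[\text{it accepts and at most $\eps\ell$ answers are wrong}]\le1/3.
\]
It is \emph{computationally} $\eps$-robust if this holds for polynomial-size adversaries with access to $O$.

\begin{theorem}\label{thm:deconverse}
If $\lang$ has a public-coin doubly-efficient proof with $q$ verifier queries, then it has a $1/(2q)$-robust algorithm. If it has an $\eps$-robust algorithm, then it has such a proof with $O(1/\eps)$ queries and a polynomial-time verifier. The same holds for arguments and computational robustness.
\end{theorem}

\begin{proof}
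Let the honest prover make at most $p$ queries. Since the coins are public, the verifier can postpone its queries to the end. Clock and pad both parties so that they make exactly $p$ and $q$ queries. The algorithm simulates the interaction, tossing each verifier message when it is due. It then asks each verifier query $p+1$ times. It accepts if the repeated answers are consistent and the verifier accepts them. Completeness is inherited.

Here $\ell=p+q(p+1)<2q(p+1)$. An accepting run with at most $\ell/(2q)$ wrong answers has fewer than $p+1$ of them, so the verifier received only true answers. The adversary and the simulated prover together form a cheating prover, which is efficient if the adversary is. Soundness bounds the probability of such a run by $1/3$.

For the other direction, the verifier runs the algorithm, announces each coin as it is tossed, and lets the prover supply the answers. If the algorithm accepts, it checks $\lceil3/\eps\rceil$ random answers. Completeness is $2/3$ and the soundness error is at most $1/3+e^{-3}$. A constant number of sequential repetitions finishes the proof.
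\end{proof}

\section{Tolerating Systematic Errors Is Not Enough}\label{sec:sys}

A judge's mistakes are naturally modeled by an oracle $O'$ that is close to $O$ and is fixed before the algorithm tosses its coins. For algorithms that see independent samples, tolerance to such errors can be upgraded to tolerance to adaptive errors with polynomial overhead \cite{BV24}. We show that for general queries, no overhead that is independent of the oracle's domain suffices.

\begin{theorem}\label{thm:sys}
For all integers $Q\ge4$ and $p\ge1$ there are a finite set $U$ and disjoint sets of yes-oracles and no-oracles $U\to\{0,1\}$ with the following properties.
\begin{itemize}
\item An algorithm with $O(Q)$ queries always accepts yes-oracles. With probability at least $2/3$, it rejects every oracle that differs from a no-oracle on at most $|U|/20$ points.
\item In every interactive proof for this problem whose honest prover makes at most $p$ queries, the verifier makes more than $Q/2$ queries. This holds for any communication and running time.
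\end{itemize}
\end{theorem}

\begin{proof}
Take a $Q$-regular bipartite graph with $N\ge200$ vertices on each side and girth greater than $2(p+1)Q$ \cite{ES63}. Call the two sides \emph{checks} and \emph{variables}, and attach a new \emph{private} variable to each check. Let $U$ be the set of all $2N$ variables. The yes-oracles are the $2^N$ \emph{codewords}, in which the $Q+1$ variables of every check have even parity. The no-oracles are those at distance more than $|U|/10$ from all codewords. The binary entropy of $1/10$ is less than $0.47$, so a uniform oracle is a no-oracle with probability at least $1-2^{-0.06N}>0.99$.

\paragraph{Tolerance.} An oracle within $|U|/20$ of a no-oracle is at distance more than $N/10$ from all codewords. It violates more than $N/10$ checks, since a check can be repaired by flipping its private variable. Testing $11$ random checks therefore suffices.

\paragraph{The cheating prover.} Suppose that the verifier makes $q\le Q/2$ queries, and let the oracle $y$ be uniform. We use a closure procedure of the kind familiar from proof complexity \cite{AR01}. The cheating prover simulates the honest one, answering its queries from an assignment $z$ to a growing set $K$ of variables. It also keeps a set $T$ of checks whose variables all lie in $K$. Both sets start empty.

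On a query $v\notin K$, it adds $v$ to $K$ and sets $z_v=y_v$. Then, while some check outside $T$ has at least two variables in $K$, it adds the first such check to $T$ and the check's remaining variables to $K$. It copies $y$ to $z$ on these variables. If this violates the check, it flips one of them, chosen uniformly. Note that $K$ and $T$ depend only on the positions queried. After each query, every check outside $T$ has at most one variable in $K$.

\begin{claim}\label{clm:closure}
Each check brings exactly $Q-1$ new variables when it is added. Moreover, $|T|<p$ and $|K|\le pQ$.
\end{claim}

\begin{claim}\label{clm:uniform}
Fix a possible final pair $(K,T)$ and a set $J$ of at most $Q-2$ variables. The restriction of a uniform codeword to $K\cup J$ is uniform over the assignments that satisfy $T$.
\end{claim}

We first finish the proof from the claims. Fix the coins of the verifier and of the honest prover. In the \emph{ideal} execution both use the same uniform codeword. Its \emph{outcome} consists of the pair $(K,T)$ generated by the prover's queries, the set $J$ of the verifier's queries, and the values on $K\cup J$. An outcome occurs exactly when the codeword takes those values. Since $|J|\le Q/2\le Q-2$, Claim~\ref{clm:uniform} shows that its probability is $2^{|T|-|K\cup J|}$.

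In the \emph{real} execution the cheating prover faces the verifier with oracle $y$. It reproduces a given ideal outcome, including the verdict, if $z$ takes the prescribed values on $K$ and $y$ takes them on $J$. This event is a conjunction of independent events, one for each group of variables. A variable added on a query, or a variable of $J\setminus K$, contributes a factor $1/2$. Now consider the $Q-1$ variables added with a check, and suppose that $g$ of them lie in $J$. Either $y$ already has the prescribed values, or it differs from them in one position outside $J$ and the prover flips that position. This contributes
\[
2^{-(Q-1)}\Big(1+\frac{Q-1-g}{Q-1}\Big)=2^{-(Q-2)}\Big(1-\frac{g}{2(Q-1)}\Big).
\]
Multiplying, each outcome has at least $1-\frac{q}{2(Q-1)}\ge\frac23$ times its ideal probability. By completeness, the real execution accepts with probability at least $4/9$. Soundness allows at most $1/3+0.01$, a contradiction.

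\begin{proof}[Proof of Claim~\ref{clm:closure}]
We use induction on the added checks. While $|T|<p$, the girth forbids any cycle through the checks of $T$ and one further check. Consider the processing of a query $v$. A check outside $T$ has at most one variable that was in $K$ before this query. So every check added contains a variable added since, and those variables are all connected to $v$ through $T$. A check outside $T$ cannot contain two of them, as this would close a cycle. Hence the next check has exactly two variables in $K$.

By the girth again, these two lie in different components of the graph on $K\cup T$. Each added check thus merges two components, and each query creates at most one. So $|T|<p$, and $|K|\le p+p(Q-1)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:uniform}]
By linear duality, it suffices to show that no nonempty set $T'$ of checks outside $T$ has its sum modulo two supported in $K\cup J$. Suppose that one does. Its private variables lie in the support, so $|T'|\le(p+1)Q$. By the girth, $T'$ and its variables form a forest. Some check of $T'$ then shares at most one of its variables with the rest of $T'$. At least $Q$ of its variables lie in the support, and at most one of them lies in $K$. This forces $|J|\ge Q-1$.
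\end{proof}

This completes the proof of the theorem.
\end{proof}

A verifier that can rewind the prover, as in \cite{GKRX26}, solves this problem with $O(1)$ oracle queries. It asks for one oracle value at a time and rewinds after each, so that the replies come from a fixed $O'$. It tests $O(1)$ checks on $O'$ and compares $O'$ with $O$ at $O(1)$ random points. The honest prover makes $O(Q)$ queries. Rewinding can therefore save oracle queries as well as time.

\section{Conclusion}\label{sec:conc}

Relative to any oracle, debate captures polynomial space, and a single prover captures robust polynomial space. The number of questions that the verifier must put to the judge is determined, up to a constant factor, by how robustly the task can be computed. Several questions remain.

\begin{itemize}
\item \textbf{Two-sided robustness.} Proposition~\ref{prop:batch} uses programs whose acceptance is fragile. Can Theorem~\ref{thm:de} be improved when acceptance also survives errors, as in \cite{CKX26}?
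\item \textbf{Programs with easy feasibility.} For an efficient program, the only inefficient part of Figure~\ref{fig:main} is the proof that segments are feasible. For which agents and learning algorithms does this statement have a short doubly-efficient proof?
\item \textbf{Private coins.} Theorem~\ref{thm:main} allows private coins, and Theorem~\ref{thm:deconverse} does not. Can private coins save oracle queries when the prover must be efficient?
\end{itemize}

\end{document}
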